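\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Optimal global rates of stochastic first order methods\\
for composite optimization under local assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic composite convex problems for which the stochastic bounded
gradient condition and quadratic functional growth hold only on one sublevel
set, however small. Outside this set the stochastic subgradients may grow
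arbitrarily fast and need not have a finite variance. We obtain global
nonasymptotic rates that involve only the local constants. Under the strong
stochastic bounded gradient condition, the stochastic proximal point method
converges linearly with a factor that tends to $1-2\mu/L$ as the stepsize grows.
This factor is exactly minimax optimal at every iteration, and it improves the
factor $1-\mu/(2L)$ known under global assumptions. In the general case, a
restarted method attains the optimal sample complexity up to an absolute
constant. Under one more local condition, the same complexity is attained with
subgradient steps that may query a sample several times. Repeated queries are
necessary: every method that takes one subgradient per sample can be slower by
almost the full condition number.
\end{abstract}

\section{Introduction}

Convergence rates for stochastic first order (SFO) methods usually rest on two
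hypotheses: an upper bound on the stochastic gradients and a lower bound on the
growth of the objective. Necoara \cite{Nec} gave a common analysis of the
stochastic proximal gradient (SPG) and stochastic proximal point (SPP) methods,
for smooth and non-smooth problems, under the conditions
\begin{equation}\label{eq:global}
\E\|\nabla F(x,\xi)\|^2\le B^2+L(F(x)-F^*),\qquad
F(x)-F^*\ge \frac{\mu}{2}\operatorname{dist}(x,X^*)^2 .
\end{equation}
The main theorem of \cite{Nec} states that, for stepsizes $\gamma<2/L$, the mean
square distance to the optimal set $X^*$ contracts by $1-\mu\gamma+\mu L\gamma^2/2$
per step, up to a noise term. The best such factor is $1-\mu/(2L)$. With tuned
stepsizes, a mean square distance $\epsilon^2$ is reached from distance $R$ after
${\cal O}\big(\frac L\mu\log\frac R\epsilon+\frac{B^2}{\mu^2\epsilon^2}\big)$
samples. Both conditions in \eqref{eq:global} are imposed on the whole domain.
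On $\rset^m$ they force $F$ to grow exactly quadratically far from $X^*$.

It is known that the growth condition can be made local if the stochastic
gradients are bounded on the whole domain \cite{YanLin,XuLinYan}. For
deterministic problems the gradient bound can be made local too, by normalizing
the steps \cite{Nes,Gri}, but the stochastic results of \cite{Gri} return to a
global bound of the form \eqref{eq:global}. Asi and Duchi \cite{AsiDuc} proved
that SPP is stable and converges asymptotically under arbitrary growth. They also
obtained linear rates for problems with shared minimizers, under a global
condition relating losses to gradient norms. Other nonasymptotic results weaken
the first condition in \eqref{eq:global} in various ways. They use clipping under
polynomial growth \cite{MaiJoh}, generalized smoothness or similarity \cite{Tov},
generalized Lipschitz conditions \cite{Kov}, or globally smooth components with a
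variance bound at the solution \cite{VaiFriAla}. The idealized Polyak method of
\cite{Gow} needs a bound on the ball around a solution that reaches the starting
point. All these rates use information about the stochastic gradients far from
$X^*$.

We show that such information is unnecessary when the sampled functions are
convex, as they are in \cite{Nec}. We impose the hypotheses used there for SPP
only on the set $\{F\le F^*+\delta\}$, for some $\delta\in(0,\infty]$. Put
$\kappa_\delta=L/\mu+B^2/(\mu\delta)$. Our results are the following.
\begin{itemize}
\item[(i)] If $B=0$, then SPP with a large enough constant stepsize converges
from any starting point with the factor
$1-\mu\gamma/(1+\sqrt{\gamma L/2})^2$. For every $\gamma>2/L$ this is smaller
than the best factor in \cite{Nec}. Its limit $1-2\mu/L$ is the exact minimax
factor (Theorems \ref{th:exact} and \ref{th:lb1}). The result is thus an
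improvement even for $\delta=\infty$.
\item[(ii)] For any $B\ge0$, a restarted SPP method needs
${\cal O}\big((1+\kappa_\delta)\log\frac R\epsilon+\frac{B^2}{\mu^2\epsilon^2}\big)$
samples, which is optimal for $\kappa_\delta\ge4$ (Theorems \ref{th:restart} and
\ref{th:lb1}). In particular, the global complexity quoted above already holds
for $\delta=B^2/L$.
\item[(iii)] Under an additional condition on small balls around $X^*$, a
variant of SPG has the same sample complexity. It uses on average
${\cal O}(\kappa_\delta\,\mu R^2/\delta)$ subgradients beyond that complexity
bound. This term is necessary for deterministic methods (Theorem \ref{th:lb2}).
Methods that take one subgradient per sample, including clipped, normalized and
minibatch methods, can need $\Omega(\kappa_\delta^2)$ subgradients where ours
needs ${\cal O}(\kappa_\delta\log\kappa_\delta)$ (Theorem \ref{th:lb3}).
\end{itemize}
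To our knowledge, these are the first optimal dimension-free rates for
stochastic convex optimization that place no condition on the stochastic
gradients outside an arbitrarily small sublevel set. The starting point is that
an implicit step can be analyzed by linearizing the sampled function at any
point. The current iterate is used for this purpose in \cite{Nec}, and a solution
is used in the stability theorem of \cite{AsiDuc}. We use the points of the
segment between them.

\medskip
\noindent\textit{Content}: The rest of this section fixes the model and the
assumptions. Section 2 analyzes the two basic methods, Section 3 treats the
restarted scheme, and Section 4 contains the lower bounds.

\subsection{Problem formulation}

We consider the problem
\begin{equation}\label{eq:problem}
F^*=\min_{x\in X}F(x),\qquad F(x)=\E[F(x,\xi)],\qquad F(x,\xi)=f(x,\xi)+g(x,\xi).
\end{equation}
Here $X\subseteq\rset^m$ is closed and convex, $f(\cdot,\xi)$ is convex and finite
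on $\rset^m$, and $g(\cdot,\xi)$ is closed and convex with domain $X$. We assume
that $F(x,\cdot)$ is integrable for $x\in X$, that $F$ is closed, and that the
optimal set $X^*$ is nonempty. Then $F$ is continuous on every segment of $X$. The
symbols $\nabla f(x,\xi)$ and $\nabla g(x,\xi)$ denote fixed measurable selections
of subgradients, and $\nabla F=\nabla f+\nabla g$. If $g(\cdot,\xi)$ is the
indicator of $X$, we select $\nabla g=0$. As usual,
$\prox_{\gamma h}(x)=\arg\min_w\{h(w)+\frac1{2\gamma}\|w-x\|^2\}$.

We write $\overline x$ for the projection of $x$ onto $X^*$, and we set
\[
d(x)=\|x-\overline x\|,\qquad \Delta(x)=F(x)-F^*,\qquad
S_\lambda=\{x\in X:\ \Delta(x)\le\lambda\},
\]
\[
\ell_y(x,\xi)=F(y,\xi)+\langle\nabla F(y,\xi),x-y\rangle,\qquad
W(y,\xi)^2=\|\nabla F(y,\xi)\|^2+\|\nabla g(y,\xi)\|^2 .
\]

\subsection{Main assumptions}

Fix $\delta\in(0,\infty]$, with the convention $1/\infty=0$.

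\begin{assumption}[Local stochastic bounded gradient condition]\label{as1}
There are $B,L\ge0$, not both zero, such that
$\E[W(x,\xi)^2]\le B^2+L\Delta(x)$ for all $x\in S_\delta$.
\end{assumption}

\begin{assumption}[Local quadratic functional growth]\label{as2}
There is $\mu>0$ such that $\Delta(x)\ge\frac\mu2 d(x)^2$ for all $x\in S_\delta$.
\end{assumption}

\noindent The hypotheses of \cite{Nec} for SPP are \eqref{eq:global} and
$\|\nabla g\|\le B_g$. They imply both assumptions with $\delta=\infty$, our $B^2$
being the constant ${\cal B}^2=B^2+B_g^2$ of that paper. For a finite level
$\lambda\in(0,\delta]$ we define
\begin{equation}\label{eq:level}
G_\lambda=\sqrt{B^2+L\lambda},\qquad r_\lambda=\sqrt{\frac{2\lambda}{\mu}},\qquad
\rho_\lambda=\frac{\lambda}{G_\lambda},\qquad
\kappa_\lambda=\frac L\mu+\frac{B^2}{\mu\lambda}
=\frac{G_\lambda^2r_\lambda^2}{2\lambda^2},
\end{equation}
and we put $\rho_\infty=\infty$ and $\kappa_\infty=L/\mu$. On $S_\lambda$ we have
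$\E[W^2]\le G_\lambda^2$ and $d\le r_\lambda$. The third assumption is used only
for the subgradient method. Let
\[
\omega_\rho(z,\xi)=\max_{\|u\|\le\rho}f(z+u,\xi)-f(z,\xi)\ge0 .
\]

\begin{assumption}\label{as3}
$\E[\omega_\rho(z,\xi)]\le B\rho+L\rho^2$ for all $z\in X^*$ and all finite
$\rho\in(0,\rho_\delta]$.
\end{assumption}

\noindent It holds if $f(\cdot,\xi)$ is Lipschitz on these balls, with a constant
of mean at most $B$. It also holds if $\E\|\nabla f(z,\xi)\|\le B$ and
$\nabla f(\cdot,\xi)$ is Lipschitz on these balls, with a constant of mean at most
$2L$.

\medskip
\noindent\textbf{Example 1} [Fast growth]: Integrating along $[\overline x,x]$ shows
that the first condition in \eqref{eq:global} implies
$\Delta(x)\le Bd(x)+Ld(x)^2/4$. Consider Poisson regression,
$f(x,\xi)=e^{a^Tx}-b\,a^Tx$ and $g=0$, where $a$ is standard Gaussian and $b$ is
conditionally Poisson with mean $e^{a^Tx^*}$. Then $F(x)$ equals $e^{\|x\|^2/2}$
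plus a linear function, so \eqref{eq:global} fails. Restricting the problem to a
large ball of radius $R$ gives constants that are exponential in $R^2$. On the other
hand, Assumptions \ref{as1}--\ref{as3} hold for each finite $\delta$, with constants
that do not depend on the starting point.

\medskip
\noindent\textbf{Example 2} [Slow growth]: A Lipschitz objective on $\rset^m$, such as
the risk of a logistic, Huber or hinge loss, violates the second condition in
\eqref{eq:global} unless it is constant. Assumption \ref{as2} holds as soon as $F$
has a positive definite Hessian at its minimizer. Likewise, the growth property
derived in \cite[Example 3]{Nec} is stated on sublevel sets, which is the form
needed here.

\subsection{Preliminaries}

The next lemma transfers information from a sublevel set to an arbitrary point.
The rescaling along $[\overline x,x]$ is the one used for the growth condition in
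\cite{YanLin,XuLinYan}. We apply it to each sampled function.

\begin{lemma}\label{lem:anchor}
Let Assumption \ref{as1} hold, let $x\in X$, and let $\lambda\in(0,\delta]$ be finite.
Let $\tau\in(0,1]$ be the largest number for which
$y=\overline x+\tau(x-\overline x)$ lies in $S_\lambda$, and put
$Z=(F(y,\xi)-F(\overline x,\xi))/\tau$. Then
\[
\ell_y(x,\xi)-F(\overline x,\xi)\ge Z,\qquad \E[Z]\ge0,\qquad
\E[Z^2]\le2G_\lambda^2\,d(x)^2 .
\]
If $x\notin S_\lambda$, then $\E[Z]\ge\lambda$. If in addition Assumption \ref{as2}
holds, then $\E[Z]\ge\lambda\,d(x)/r_\lambda$.
\end{lemma}

\begin{proof}
Convexity of $F(\cdot,\xi)$ gives
\[
\langle\nabla F(\overline x,\xi),x-\overline x\rangle\le Z\le
\langle\nabla F(y,\xi),x-\overline x\rangle .
\]
Since $\overline x,y\in S_\lambda$, the second moment bound follows. Moreover,
\[
\ell_y(x,\xi)-F(\overline x,\xi)
=\tau Z+(1-\tau)\langle\nabla F(y,\xi),x-\overline x\rangle\ge Z,
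\]
and $\E[Z]=\Delta(y)/\tau\ge0$. If $x\notin S_\lambda$, then $\Delta(y)=\lambda$ by
continuity on the segment, so $\E[Z]=\lambda/\tau$. Finally,
$\tau d(x)=d(y)\le r_\lambda$ under Assumption \ref{as2}.
\end{proof}

\section{Stochastic first order methods}

Both methods start from $x_0\in X$ and draw an i.i.d.\ sequence $(\xi_t)$. We
describe one step $(x,\xi)\mapsto x^+$, so that $x_{t+1}$ is obtained from
$(x_t,\xi_t)$. In the proofs of the two descent theorems $\xi$ is fixed and
omitted.

\subsection{Stochastic proximal gradient with substeps (S-SPG)}

An explicit step may diverge when gradients grow quickly. We divide it into
substeps of bounded length that use the same sample and whose weights sum to one.
Several small steps on one example also underlie the importance weight aware
updates of \cite{KarLan}. Our substeps are those of regularized dual averaging
\cite{NesDA,Xia}.

\begin{algorithm}[S-SPG step with parameters $\gamma,\rho>0$]
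Set $z_0=x$ and $A_0=0$. For $j=0,1,\dots$, while $A_j<1$, compute
\begin{gather*}
v_j=\nabla f(z_j,\xi),\qquad
\alpha_j=\min\Big\{1-A_j,\ \frac{\rho}{4\gamma\|v_j\|}\Big\},\qquad
A_{j+1}=A_j+\alpha_j,\\
z_{j+1}=\prox_{\beta_jA_{j+1}g(\cdot,\xi)}\Big(x-\beta_j\sum_{i\le j}\alpha_iv_i\Big),
\qquad\text{where}\quad\beta_j=\frac{2\gamma}{1+A_{j+1}} .
\end{gather*}
Return $x^+=z_J$, where $J$ is the first index with $A_J=1$.
\end{algorithm}

\noindent Here $\rho/0=\infty$. If $4\gamma\|\nabla f(x,\xi)\|\le\rho$, then $J=1$ and
we recover the SPG step
$x^+=\prox_{\gamma g(\cdot,\xi)}(x-\gamma\nabla f(x,\xi))$. The next theorem shows
that each additional substep is paid for by a decrease of the squared distance.

\begin{theorem}\label{th:spg}
The S-SPG step terminates. For all $x,z\in X$ and $y\in S_\delta$,
\begin{equation}\label{eq:spg}
\begin{aligned}
\|x^+-z\|^2\le{}&\|x-z\|^2-2\gamma\big(\ell_y(x,\xi)-F(z,\xi)\big)\\
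&+10\gamma^2W(y,\xi)^2+2\gamma\,\omega_\rho(z,\xi)-\frac{\rho^2}{4}(J-1).
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
The point $z_j$ minimizes over $X$ the function
\[
\Psi_j(w)=\sum_{i<j}\alpha_i\big(f(z_i)+\langle v_i,w-z_i\rangle\big)
+A_jg(w)+\frac{1+A_j}{4\gamma}\|w-x\|^2 .
\]
We have $\Psi_0(z_0)=0$, and strong convexity gives
\begin{equation}\label{eq:sc}
\Psi_j(w)\ge\Psi_j(z_j)+\frac{1+A_j}{4\gamma}\|w-z_j\|^2\qquad\forall w\in X.
\end{equation}
Put $u_j=z_{j+1}-z_j$. By convexity,
$f(z_j)+g(z_{j+1})\ge\ell_y(z_{j+1})-\langle\nabla f(y),u_j\rangle$. Combining this
with \eqref{eq:sc} for $w=z_{j+1}$, we obtain
\begin{align*}
\Psi_{j+1}(z_{j+1})-\Psi_j(z_j)
&\ge\frac{\|u_j\|^2}{4\gamma}+\alpha_j\langle v_j-\nabla f(y),u_j\rangle
+\alpha_j\Big(\ell_y(z_{j+1})+\frac{\|z_{j+1}-x\|^2}{4\gamma}\Big)\\
&\ge-\gamma\alpha_j^2\|v_j-\nabla f(y)\|^2
+\alpha_j\big(\ell_y(x)-\gamma\|\nabla F(y)\|^2\big)\\
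&\ge\alpha_j\big(\ell_y(x)-5\gamma W(y)^2\big)-\frac\rho2\alpha_j\|v_j\| .
\end{align*}
The last line uses $\alpha_j\le1$, $\|\nabla f(y)\|^2\le2W(y)^2$ and
$4\gamma\alpha_j\|v_j\|\le\rho$. With $P_j=\sum_{i<j}\alpha_i\|v_i\|$, summation gives
\[
\Psi_j(z_j)\ge A_j\big(\ell_y(x)-5\gamma W(y)^2\big)-\frac\rho2P_j .
\]
Next, the subgradient inequality for $v_i$, evaluated at $z+\rho v_i/\|v_i\|$ (at $z$
if $v_i=0$), yields
$f(z_i)+\langle v_i,z-z_i\rangle\le f(z)+\omega_\rho(z)-\rho\|v_i\|$. Therefore
\[
\Psi_j(z)\le A_j\big(f(z)+g(z)+\omega_\rho(z)\big)-\rho P_j
+\frac{1+A_j}{4\gamma}\|z-x\|^2 .
\]
Inserting the last two bounds into \eqref{eq:sc} with $w=z$, we get
\[
\frac{1+A_j}{4\gamma}\big(\|z_j-z\|^2-\|x-z\|^2\big)+\frac\rho2P_j
\le A_j\big(f(z)+g(z)+\omega_\rho(z)-\ell_y(x)+5\gamma W(y)^2\big).
\]
Hence $P_j$ is bounded uniformly in $j$. Each substep other than the last increases
$P_j$ by exactly $\rho/(4\gamma)$. Thus $J$ is finite and
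$P_J\ge(J-1)\rho/(4\gamma)$. Taking $j=J$ and multiplying by $2\gamma$ proves
\eqref{eq:spg}.
\end{proof}

\subsection{Stochastic proximal point (SPP)}

The second method is the splitting scheme analyzed in \cite{Nec}.

\begin{algorithm}[SPP step with parameter $\gamma>0$]
Compute $x'=\prox_{\gamma f(\cdot,\xi)}(x)$ and return
$x^+=\prox_{\gamma g(\cdot,\xi)}(x')$.
\end{algorithm}

\noindent For $y=x$, the following computation is the one in \cite{Nec}.

\begin{theorem}\label{th:spp}
For all $x,z\in X$ and $y\in S_\delta$, the SPP step satisfies
\begin{equation}\label{eq:spp}
\|x^+-z\|^2\le\|x-z\|^2-2\beta\big(\ell_y(x,\xi)-F(z,\xi)\big)+\beta^2W(y,\xi)^2
\end{equation}
with $\beta=\gamma$. If $W(z,\xi)=0$, then \eqref{eq:spp} holds for every
$\beta\in[0,\gamma]$.
\end{theorem}

\begin{proof}
Strong convexity of the two proximal subproblems gives, with $\beta=\gamma$,
\[
\|x^+-z\|^2\le\|x-z\|^2-2\beta\big(f(x')-f(z)+g(x^+)-g(z)\big)
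-\|x'-x\|^2-\|x^+-x'\|^2 .
\]
If $W(z)=0$, then $z$ minimizes both $f$ and $g$. The bracket is then nonnegative,
and the inequality remains true for all $\beta\in[0,\gamma]$. By convexity,
\[
f(x')+g(x^+)\ge\ell_y(x)+\langle\nabla F(y),x'-x\rangle
+\langle\nabla g(y),x^+-x'\rangle .
\]
We conclude by applying $-2\beta\langle v,u\rangle-\|u\|^2\le\beta^2\|v\|^2$ twice.
\end{proof}

\subsection{Convergence rates for constant stepsize}

Let $R_0=d(x_0)$. We begin with the case where no growth condition is assumed.
Since nothing restricts the size of $F$ outside $S_\delta$, we truncate the gap at
$\delta$. For $\delta=\infty$ the bound is that of \cite{Nec}.

\begin{theorem}[Sublinear convergence]\label{th:convex}
Under Assumption \ref{as1}, let $\gamma>0$ satisfy $\gamma L<2$. Then the average
$\hat x_T=\frac1T\sum_{t<T}x_t$ of the SPP iterates satisfies
\[
\E\big[\min\{F(\hat x_T)-F^*,\delta\}\big]
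\le\frac{R_0^2}{T\gamma(2-\gamma L)}+\frac{\gamma B^2}{2-\gamma L}.
\]
\end{theorem}

\begin{proof}
The function $\widetilde\Delta(x)=\sup_{y\in S_\delta}\E[\ell_y(x,\xi)]-F^*$ is convex
and is at most $\Delta$ on $X$. It equals $\Delta$ on $S_\delta$, and by Lemma
\ref{lem:anchor} it is at least $\delta$ on $X\setminus S_\delta$. We claim that, for
$z\in X^*$ and $x\in X$,
\[
\E\|x^+-z\|^2\le\|x-z\|^2-\gamma(2-\gamma L)\widetilde\Delta(x)+\gamma^2B^2 .
\]
If $x\in S_\delta$, take expectations in \eqref{eq:spp} with $y=x$. Otherwise use
$\E[W(y,\xi)^2]\le B^2+L\delta\le B^2+L\widetilde\Delta(x)$ and optimize over
$y\in S_\delta$. Now sum the claim along the iterates with $z=\overline x_0$, and apply
Jensen's inequality to $\widetilde\Delta$.
\end{proof}

\noindent For linear convergence, we use \eqref{eq:spp} at all points of a short
initial part of $[\overline x,x]$ and integrate. The integration is what improves
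the exponent by a factor of four.

\begin{theorem}[Linear convergence with the optimal factor]\label{th:exact}
Let Assumptions \ref{as1} and \ref{as2} hold with $B=0$. For every stepsize
$\gamma>0$ with $\gamma\ge\mu R_0^2/(L\delta)$, the SPP iterates satisfy
\begin{equation}\label{eq:exact}
\E[d(x_t)^2]\le
\Bigg(1-\frac{\mu\gamma}{\big(1+\sqrt{\gamma L/2}\,\big)^2}\Bigg)^{t}R_0^2
\qquad\forall t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Fix $x\in X$ with $d(x)\le R_0$. Since $B=0$, we have $W(\overline x,\xi)=0$ almost
surely. So \eqref{eq:spp} holds with $z=\overline x$ for all $\beta\in[0,\gamma]$. The
choice $\beta=0$ gives $d(x^+)\le\|x^+-\overline x\|\le d(x)$. Hence all iterates
satisfy $d(x_t)\le R_0$ almost surely, and it suffices to bound from below
\[
A=d(x)^2-\E\|x^+-\overline x\|^2\ge0 .
\]
For $u\ge0$ put
\[
y_u=\overline x+\frac{u}{1+u}(x-\overline x),\qquad \psi(u)=(1+u)\Delta(y_u).
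\]
The function $\psi$ is nonnegative and continuous, with $\psi(0)=0$. It is convex,
being a perspective of $\Delta$. Let $u>0$ be a point of differentiability with
$y_u\in S_\delta$. Since $\E[\nabla F(y_u,\xi)]\in\partial F(y_u)$ and
$x-y_u=(x-\overline x)/(1+u)$, we have
\[
\psi'(u)=\Delta(y_u)+\frac{\langle\E[\nabla F(y_u,\xi)],x-\overline x\rangle}{1+u}
=\E[\ell_{y_u}(x,\xi)]-F^* .
\]
Taking expectations in \eqref{eq:spp} and using $\Delta(y_u)\le\psi(u)$, we get
\[
2\beta\psi'(u)\le A+\beta^2L\psi(u)\qquad\forall\beta\in[0,\gamma].
\]
If $\gamma^2L\psi(u)>A$, minimization over $\beta\in(0,\gamma]$ gives
$\psi'(u)\le\sqrt{AL\psi(u)}$. Otherwise, $\beta=\gamma$ gives
$\psi'(u)\le A/(2\gamma)+\gamma L\psi(u)/2$, and the square of this bound is at most
$A^2/(4\gamma^2)+\frac34AL\psi(u)$. In both cases
\[
\psi'(u)\le h(u),\qquad\text{where}\quad h(u)=\sqrt{\frac{A^2}{4\gamma^2}+AL\psi(u)} .
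\]
Thus $h'\le AL/2$ almost everywhere on the interval $\{u: y_u\in S_\delta\}$; this is
trivial if $A=0$. Integrating twice, we obtain on this interval
\begin{equation}\label{eq:psi}
\psi(u)\le\frac{Au}{2\gamma}+\frac{ALu^2}{4}.
\end{equation}
Now let $u=\sqrt{2/(\gamma L)}$. The right hand side of \eqref{eq:psi} then equals
$A(1+u)/(2\gamma)$. If $y_u\in S_\delta$, Assumption \ref{as2} gives
$\psi(u)\ge\mu u^2d(x)^2/(2(1+u))$. If not, there is $u_1<u$ with
$\Delta(y_{u_1})=\delta$. In that case we apply \eqref{eq:psi} at $u_1$, where
$\psi(u_1)\ge\delta\ge\mu R_0^2/(\gamma L)\ge\mu u^2d(x)^2/2$. In both cases
\[
\frac{A(1+u)}{2\gamma}\ge\frac{\mu u^2d(x)^2}{2(1+u)},\qquad\text{that is,}\qquad
A\ge\frac{\mu\gamma\,d(x)^2}{(1+1/u)^2}.
\]
Iterating this one step bound proves \eqref{eq:exact}.
\end{proof}

\begin{remark}
For $\delta=\infty$ every stepsize is admissible. At $\gamma=2/L$ the factor in
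\eqref{eq:exact} equals $1-\mu/(2L)$, the best factor in \cite{Nec}. It decreases
strictly to $1-2\mu/L$ as $\gamma\to\infty$. The level $\delta$ enters only through the
lower bound on $\gamma$. Hence the limiting rate does not depend on how small the set
$S_\delta$ is.
\end{remark}

\section{Restarted stochastic first order methods}

When $B>0$, the stepsize should be large far from $X^*$ and small near it. Local
assumptions guarantee only a bounded drift per unit stepsize, so an iterate that
falls behind a decreasing schedule need not catch up. We therefore let each epoch
test its own scale, and we enlarge the scale if the test fails. The idea of undoing
errors in this way comes from noisy binary search \cite{FeiRagPelUpf}. A similar
radius update is used in stochastic trust region methods \cite{BlaCarMenSch}.

Let $M=2^{36}$. We make no attempt to optimize absolute constants.

\begin{algorithm}[R-SFO]\label{alg:restart}
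Given $w_0\in X$ and $R>0$ with $R\ge d(w_0)$, put $D_0=M^3R$ and
$\lambda_k=\min\{\delta,\ \mu R^22^{-k-1}\}$. For $k=0,1,\dots$, do the following.
\begin{enumerate}
\item Starting from $x_0=w_k$, perform $n_k=\lceil M^4\kappa_{\lambda_k}\rceil$ steps of
SPP, or of S-SPG with $\rho=\rho_{\lambda_k}$, using the constant stepsize
$\gamma_k=MD_kr_{\lambda_k}/(n_k\lambda_k)$.
\item If $\|x_t-x_0\|\le D_k$ for all $t\le n_k$, \emph{accept} the epoch: set
$w_{k+1}=\frac1{n_k}\sum_{t<n_k}x_t$ and $\widetilde D=D_k/2$. Otherwise \emph{reject}
it: set $w_{k+1}=w_k$ and $\widetilde D=2D_k$.
\item Set $D_{k+1}=\max\{\widetilde D,\ M^3r_{\lambda_{k+1}}\}$.
\end{enumerate}
\end{algorithm}

\noindent In this section Assumptions \ref{as1} and \ref{as2} are in force, together
with Assumption \ref{as3} when S-SPG steps are used. We first analyze one epoch.

\begin{lemma}\label{lem:epoch}
Conditionally on $w_k=w$ and $D_k=D$, the following hold.
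\begin{itemize}
\item[(a)] The epoch is rejected with probability at most $4d(w)^2/D^2+96/M^2$.
\item[(b)] The probability that the epoch is accepted and $d(w_{k+1})>9D/M$ is at most
$14/M$.
\item[(c)] With S-SPG steps, the expected number of substeps is at most
$n_k+4\rho_{\lambda_k}^{-2}\big(d(w)^2+24D^2/M^2\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the indices $k$ and $\lambda_k$, and put $s=\lambda/r$. From
\eqref{eq:level} and $D\ge M^3r$ we have
\begin{equation}\label{eq:par}
n\gamma s=MD,\qquad n\gamma^2G^2=\frac{2M^2D^2\kappa}{n}\le\frac{2D^2}{M^2},\qquad
n\gamma\lambda=MDr\le\frac{D^2}{M^2}.
\end{equation}
Let $y_t$ and $Z_t$ be given by Lemma \ref{lem:anchor} for $(x_t,\xi_t)$ at level
$\lambda$. Let $\E_t$ denote expectation given the history before $\xi_t$ is drawn. For
$z\in X^*$ define
\[
e_t(z)=10\gamma^2W(y_t,\xi_t)^2+2\gamma\,\omega_\rho(z,\xi_t)\ge0 .
\]
For SPP we omit the second term and set $J_t=1$. Theorems \ref{th:spg} and
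\ref{th:spp} give, for both methods,
\begin{equation}\label{eq:common}
\|x_{t+1}-z\|^2+\frac{\rho^2}{4}(J_t-1)\le\|x_t-z\|^2
-2\gamma\big(\ell_{y_t}(x_t,\xi_t)-F(z,\xi_t)\big)+e_t(z).
\end{equation}
We have $\rho\le\rho_\delta$ and $B\rho+L\rho^2\le2\lambda$. So, whenever $z$ is
determined by the history,
\begin{equation}\label{eq:err}
\E_t[e_t(z)]\le10\gamma^2G^2+4\gamma\lambda\le\frac{24D^2}{nM^2}.
\end{equation}

For (a) and (c), take $z=\overline w$. The bracket in \eqref{eq:common} has
conditional mean $\E_t[\ell_{y_t}(x_t,\xi_t)]-F^*\ge\E_t[Z_t]\ge0$. Summing
expectations proves (c). Moreover,
\[
\|x_t-\overline w\|^2+\frac{24(n-t)D^2}{nM^2},\qquad t=0,\dots,n,
\]
is a nonnegative supermartingale. If $d(w)>D/2$, then (a) is trivial. Otherwise
rejection implies $\|x_t-\overline w\|>D/2$ for some $t\le n$, and (a) follows from the
maximal inequality for nonnegative supermartingales.

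For (b), put $a=D/M\ge r$, $H_t=\sqrt{d(x_t)^2+a^2}$ and $Y_t=Z_t/H_t$. Inequality
\eqref{eq:common} with $z=\overline x_t$ and Lemma \ref{lem:anchor} give
$H_{t+1}^2\le H_t^2-2\gamma Z_t+e_t(\overline x_t)$. By concavity of the square root,
\begin{equation}\label{eq:H}
H_{t+1}\le H_t-\gamma Y_t+\frac{e_t(\overline x_t)}{2a}.
\end{equation}
The same lemma gives $\E_t[Y_t^2]\le2G^2$ and $\E_t[Y_t]\ge0$. If $d(x_t)>a$, then
$x_t\notin S_\lambda$, so $\E_t[Y_t]\ge s\,d(x_t)/H_t\ge s/2$. Let $\theta$ be the
fraction of indices $t<n$ with $d(x_t)>a$. Summing \eqref{eq:H} and using
\eqref{eq:par}, we obtain
\[
\frac{\theta MD}{2}\le H_0-H_n+Q,\qquad
Q=\gamma\Big|\sum_{t<n}\big(Y_t-\E_t[Y_t]\big)\Big|
+\frac1{2a}\sum_{t<n}e_t(\overline x_t).
\]
Martingale differences are orthogonal, so \eqref{eq:par} and \eqref{eq:err} give
\[
\E[Q]\le\sqrt{2n\gamma^2G^2}+\frac{12D}{M}\le\frac{14D}{M}.
\]
Hence $\Prob(Q>D)\le14/M$. Suppose that $Q\le D$ and the epoch is accepted. Then
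$H_0-H_n\le\|x_0-x_n\|\le D$, so $\theta\le4/M<1$. Thus some iterate has
$d(x_t)\le a$, and therefore all of them have $d(x_t)\le a+2D$. By convexity of $d$,
we conclude that $d(w_{k+1})\le a+2D\theta\le9D/M$.
\end{proof}

\begin{theorem}[Optimal complexity under local assumptions]\label{th:restart}
The R-SFO iterates satisfy $\E[d(w_k)^2]\le3M^6R^22^{-k}$ for all $k\ge0$. In
particular, let $0<\epsilon\le R/2$ and $K=\lceil\log_2(3M^6R^2/\epsilon^2)\rceil$.
Then $\E[d(w_K)^2]\le\epsilon^2$, and the number of samples used is at most
$C\,T_\epsilon$, where $C$ is an absolute constant and
\begin{equation}\label{eq:T}
T_\epsilon=\Big(1+\frac L\mu+\frac{B^2}{\mu\delta}\Big)\log\frac R\epsilon
+\frac{B^2}{\mu^2\epsilon^2}.
\end{equation}
With SPP steps, each sample costs two proximal evaluations. With S-SPG steps, the
expected total number of evaluations of $\nabla f$ and of the proximal operator of $g$
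is at most
\begin{equation}\label{eq:grad}
C\Big(T_\epsilon+\kappa_\delta\frac{\mu R^2}{\delta}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\eta=1/32$ and define
\[
V(w,D)=\max\Big\{\eta D,\ \frac{d(w)^2}{\eta D}\Big\}\ge d(w).
\]
Condition on $w_k=w$ and $D_k=D$. Write $V=V(w,D)$ and
$\widetilde V=V(w_{k+1},\widetilde D)$. There are four cases.
\begin{itemize}
\item The epoch is rejected and $d(w)\ge2\eta D$. Then $\widetilde V=V/2$.
\item The epoch is rejected and $d(w)<2\eta D$. Then $\widetilde V\le2V$. By Lemma
\ref{lem:epoch}(a), this has probability at most $16\eta^2+96/M^2$.
\item The epoch is accepted and $d(w_{k+1})\le9D/M$. Since $9/M\le\eta/2$, we have
$\widetilde V=\eta D/2\le V/2$.
\item The epoch is accepted and $d(w_{k+1})>9D/M$. Since $d(w_{k+1})\le d(w)+D$, we
have $\widetilde V\le4(d(w)^2+D^2)/(\eta D)\le8V/\eta^2$. By Lemma
\ref{lem:epoch}(b), this has probability at most $14/M$.
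\end{itemize}
Consequently,
\[
\E[\widetilde V^2]\le
\Big(\frac14+64\eta^2+\frac{384}{M^2}+\frac{896}{\eta^4M}\Big)V^2\le\frac13V^2 .
\]
Put $V_k=V(w_k,D_k)$. Step 3 of the algorithm gives
$V_{k+1}\le\max\{\widetilde V,M^3r_{\lambda_{k+1}}\}$, and we have
$r_{\lambda_{k+1}}^2\le R^22^{-k-1}$. Hence
\[
\E[V_{k+1}^2]\le\frac13\E[V_k^2]+M^6R^22^{-k-1}.
\]
Since $V_0\le M^3R$, induction gives $\E[V_k^2]\le3M^6R^22^{-k}$. This proves the first
claim.

Next, $\kappa_{\lambda_k}\le\kappa_\delta+2^{k+1}B^2/(\mu^2R^2)$. Summing over $k<K$
gives $\sum_{k<K}n_k\le CT_\epsilon$.

Finally, we have $d(w_k)^2+24D_k^2/M^2\le2V_k^2$ and
$\rho_\lambda^{-2}=\mu\kappa_\lambda/\lambda$. By Lemma \ref{lem:epoch}(c), the
expected number of substeps exceeds $\sum_{k<K}n_k$ by at most
\[
24M^6\sum_{k<K}\kappa_{\lambda_k}\frac{\mu R^22^{-k}}{\lambda_k}.
\]
In the last sum, the terms with $\lambda_k=\delta$ add up to at most
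$2\kappa_\delta\mu R^2/\delta$. Each remaining term equals $2\kappa_{\lambda_k}$. This
proves \eqref{eq:grad}.
\end{proof}

\begin{remark}
A bound on function values costs only a constant factor more. From $w_K$, run
$T=\lceil1/(\mu\gamma)\rceil$ steps of SPP with
$\gamma=\min\{1/L,\ \mu\epsilon^2/B^2\}$. Theorem \ref{th:convex} then gives
$\E[\min\{F(\hat x_T)-F^*,\delta\}]\le2\mu\epsilon^2$.
\end{remark}

\section{Lower complexity bounds}

In all the instances below, $X$ is a ball centered at the starting point $0$, and
$g(\cdot,\xi)$ is its indicator. The method knows $X$ and all the constants. The first
bound holds even if the method sees each sampled function in full. It uses samples
that are rarely informative, as in the lower bounds for interpolation problems of
\cite{ChaCheDuc}.

\begin{theorem}[Number of samples]\label{th:lb1}
Let $\kappa_\delta\ge2$. Consider the problems that satisfy Assumptions
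\ref{as1}--\ref{as3} and $d(0)\le R$. For every method that uses $T$ samples and
returns $\hat x$, one of these problems has
\begin{equation}\label{eq:lb1}
\E[d(\hat x)^2]\ge(1-2/\kappa_\delta)^TR^2 .
\end{equation}
If $\epsilon\le\min\{R/2,\ B/(4\mu)\}$ and the method achieves
$\E[d(\hat x)^2]\le\epsilon^2$ on all of them, then $T\ge3B^2/(64\mu^2\epsilon^2)$.
\end{theorem}

\begin{proof}
Let $X=[-a,a]$ with $a\le R$, and let $x^*=\pm a$. Take
$f(x,\xi)=\frac{\mu}{2p}(x-x^*)^2$ with probability $p$, and $f(x,\xi)=0$ otherwise.
Then $\Delta(x)=\frac\mu2(x-x^*)^2$ and $\E[W^2]=2\mu\Delta(x)/p$. Also
$\E[\omega_\rho(x^*,\xi)]=\mu\rho^2/2$. This is at most $L\rho^2$ if $L\ge\mu/2$.
Otherwise $B^2\ge\mu\delta$, and it is at most $B\rho$ for $\rho\le\delta/B$. So
Assumptions \ref{as2} and \ref{as3} hold.

With probability $(1-p)^T$ all samples are zero, and the output is then independent of
the sign of $x^*$. Averaging over the sign, the mean square error is at least
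$(1-p)^Ta^2$.

For \eqref{eq:lb1}, take $a=R$ and $p=2/\kappa_\delta$. Then
$\E[W^2]=L\Delta+B^2\Delta/\delta$, so Assumption \ref{as1} holds. For the second claim,
take $a=2\epsilon$ and $p=16\mu^2\epsilon^2/B^2$. Then $\E[W^2]\le B^2$ on $X$, and
$4\epsilon^2(1-pT)\le\epsilon^2$ forces $T\ge3/(4p)$.
\end{proof}

\noindent Let $B=0$ and $L\ge2\mu$. Theorems \ref{th:exact} and \ref{th:lb1} determine the
minimax risk over the problems satisfying Assumptions \ref{as1} and \ref{as2} with
$d(x_0)\le R$. For every $T$ and every $\delta$,
\[
\inf_{\text{methods}}\ \sup_{\text{problems}}\ \E[d(\hat x)^2]
=\Big(1-\frac{2\mu}{L}\Big)^TR^2 ,
\]
and SPP approaches this value as $\gamma\to\infty$. For general $B$ and
$\kappa_\delta\ge4$, Theorem \ref{th:lb1} shows that $\Omega(T_\epsilon)$ samples are
necessary.

We turn to methods that receive only the value and a subgradient of $f(\cdot,\xi)$ at
query points in $X$. From now on $L=0$ and $\delta<\infty$, and we write
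\[
\kappa=\kappa_\delta=\frac{B^2}{\mu\delta}\ge4,\qquad N=\frac{\mu R^2}{\delta}\ge1,\qquad
\rho=\rho_\delta=\frac\delta B,\qquad\text{so that}\quad\frac{R^2}{\rho^2}=\kappa N .
\]
For $\epsilon=R/6$, the bound \eqref{eq:grad} is ${\cal O}(\kappa N)$. The resisting
oracle of Nemirovski and Yudin \cite{NemYud} shows that deterministic methods cannot do
better, even without noise.

\begin{theorem}[Number of subgradients]\label{th:lb2}
For every deterministic method that makes fewer than $\kappa N/16$ queries, there is a
noiseless problem satisfying Assumptions \ref{as1}--\ref{as3} and $d(0)\le R$ on which
$d(\hat x)\ge R/2$.
\end{theorem}

\begin{proof}
Let $m=\lfloor\kappa N/4\rfloor\ge\kappa N/8$, and let $X$ have radius $R$. For signs
$\sigma\in\{\pm1\}^m$, put $x^*=2\rho\sigma\in X$ and
\[
h(x)=\max_i\,(2\rho-\sigma_ix_i),\qquad
f(x)=\max\Big\{\frac\mu2\|x-x^*\|^2,\ Bh(x),\ \Gamma(h(x)-\rho)\Big\},
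\]
where $\Gamma>\max\{2B,\ 2\mu R^2/\rho\}$. Then $f(x^*)=0$ and Assumption \ref{as2}
holds. We have $h\le\rho$ on $S_\delta$ and on the ball of radius $\rho$ around $x^*$.
There the maximum is attained by one of the first two pieces, whose subgradients have
norm at most $B$. This gives Assumptions \ref{as1} and \ref{as3}. At points of $X$ where
$h\ge2\rho$, only the third piece is active.

At each query $x$, choose a coordinate $i$ with the largest $|x_i|$ among those whose
sign is not yet fixed, and fix $\sigma_i$ so that $\sigma_ix_i\le0$. Then $h(x)\ge2\rho$,
and the maximum in $h(x)$ is attained at a fixed coordinate whatever the remaining signs
are. Answer with the maximizing coordinate that was fixed first. At the end, more than
$m/2$ signs are free. Fix them so that $\sigma_i\hat x_i\le0$. Then
$d(\hat x)^2\ge2m\rho^2\ge R^2/4$.
\end{proof}

\noindent A \emph{single query method} is a possibly randomized method in which each
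query is answered with a fresh sample, drawn after the query point is chosen. This class
contains SPG and its clipped, normalized, momentum and minibatch variants. None of them
can attain \eqref{eq:grad}.

\begin{theorem}[Repeated queries are necessary]\label{th:lb3}
There are absolute constants $c,C>0$ with the following property. Let
$N\ge C\log\kappa$. For every single query method that makes
$T\le c\,\kappa^2N/\log(\kappa N)$ queries, there is a problem satisfying Assumptions
\ref{as1}--\ref{as3} and $d(0)\le R$ on which $\E[d(\hat x)^2]\ge R^2/32$.
\end{theorem}

\begin{proof}
Let $X$ have radius $R$, and set
\[
m=\lfloor2^{-10}\kappa N\rfloor,\qquad q=\lceil4\log(20m)\rceil,\qquad
p=\frac4\kappa,\qquad\Gamma=\frac{2\mu R^2}{p\rho}.
\]
We take $C$ large, so that $m$ is large, and $c$ small, so that $T\le m/(20pq)$. A sample
is zero with probability $1-p$. Otherwise it is \emph{informative}: it consists of
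independent uniform unit vectors $a_1,\dots,a_q\in\rset^m$, and
\[
h(x,\xi)=\max_{i\le q}\langle a_i,x-x^*\rangle,\qquad
f(x,\xi)=\max\Big\{\frac{\mu}{2p}\|x-x^*\|^2,\ \Gamma(h(x,\xi)-\rho)\Big\}.
\]
We select the gradient of the first piece whenever that piece is active. We use two
standard facts about a unit vector $e$, valid for $m\ge3$ and $t\ge0$. First,
$\Prob(\langle a_i,e\rangle\ge t)\le e^{-mt^2/2}$. Second, the density of
$\langle a_i,e\rangle$ is at most $\sqrt m$.

\emph{The assumptions hold for every $x^*\in X$.} We have $F(x^*)=0$ and
$F(x)\ge\frac\mu2\|x-x^*\|^2$, which is Assumption \ref{as2}. On the ball of radius $\rho$
around $x^*$ the second piece is nonpositive. So
$\E[\omega_{\rho'}(x^*,\xi)]=\mu\rho'^2/2\le B\rho'$ for $\rho'\le\rho$, which is
Assumption \ref{as3}. For $x\in S_\delta$ we have
$\|x-x^*\|^2\le2\delta/\mu=2\kappa\rho^2$, and the second piece is selected only if
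$h(x,\xi)>\rho$. Hence
\[
\E[W(x,\xi)^2]\le\frac{2\mu\delta}{p}+p\Gamma^2q\,e^{-m/(4\kappa)}
=B^2\Big(\frac12+\kappa N^2q\,e^{-m/(4\kappa)}\Big).
\]
Since $m/(4\kappa)\ge2^{-13}N$ and $N\ge C\log\kappa$, this is at most $B^2$ for large
$C$. So Assumption \ref{as1} holds.

\emph{An auxiliary run.} Draw $x^*$ from the Gaussian law
${\cal N}(0,\frac{R^2}{2m}I)$. Run the method with a modified oracle that answers for the
function $\Gamma(h(\cdot,\xi)-\rho)$ on informative samples. Consider four bad events.
\begin{itemize}
\item $\|x^*\|>R$. By Chebyshev's inequality, this has probability at most $2/m$.
\item There are more than $m/(2q)$ informative samples. By Markov's inequality, this has
probability at most $1/10$.
\item Some informative sample is queried at a point $x$ with $\|x-x^*\|>R/4$ and
$h(x,\xi)\le2\rho$. The sample is independent of $(x,x^*)$. Each
$\langle a_i,x-x^*\rangle$ exceeds $2\rho$ with probability at least
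$\frac12-8\rho\sqrt m/R\ge\frac14$. So this event has probability at most
$pT(3/4)^q\le1/20$.
\item There are at most $m/(2q)$ informative samples, and either one of their query points
or the output lies within $R/4$ of $x^*$.
\end{itemize}
To bound the last event, condition on which samples are informative, on their vectors
$a_i$, on the projection of $x^*$ onto the span of these vectors, and on the random seed
of the method. These data determine the auxiliary run. The remaining component of $x^*$
is $R\zeta/\sqrt{2m}$, where $\zeta$ is standard Gaussian in a subspace of dimension at
least $m/2$. For any fixed $v$ in this subspace,
\[
\Prob\big(\|\zeta-v\|^2\le m/8\big)\le e^{m/16}\,\E\big[e^{-\|\zeta-v\|^2/2}\big]
\le e^{m/16}2^{-m/4}\le e^{-m/10}.
\]
There are at most $m$ points to consider, so the last event has probability at most
$me^{-m/10}$.

For large $m$, with probability at least $1/2$ none of the four events occurs. Then every
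informative query satisfies
\[
\Gamma(h(x,\xi)-\rho)>\frac{2\mu R^2}{p}\ge\frac{\mu}{2p}\|x-x^*\|^2 .
\]
So the auxiliary run coincides with the true run, and $\|\hat x-x^*\|>R/4$. By averaging,
there is a fixed $x^*\in X$ for which $d(\hat x)>R/4$ with probability at least $1/2$.
\end{proof}

\noindent For $N$ of order $\log\kappa$, single query methods therefore need
$\Omega(\kappa^2)$ subgradients to reach $\epsilon=R/6$. The restarted S-SPG method needs
${\cal O}(\kappa)$ samples and, on average, ${\cal O}(\kappa\log\kappa)$ subgradients.

\medskip
\noindent\textbf{Conclusions}: For convex sampled functions, the stochastic bounded
gradient condition and quadratic functional growth are needed only on one sublevel set.
Under these local assumptions we determined the minimax risk exactly when $B=0$, and the
sample complexity up to an absolute constant whenever $\kappa_\delta\ge4$. The exact factor
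is proved for SPP only. The subgradient method also uses Assumption \ref{as3}, and the
restarted scheme takes $B$, $L$, $\mu$, $\delta$ and $R$ as inputs. The absolute constants
of the restarted scheme are far from practical, and reducing them is left open.

\end{document}
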